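# Condition numbers for linear ordinary differential equations at all times: the distance to uncontrollability and Littlewood's constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real linear ordinary differential equation $y'=Ay$ in a generic case, Maset described the long-time form $K_\infty(t,y_0)$ of the relative condition number $K(t,y_0)$ with respect to the initial value. We determine, for the Euclidean norm, what is lost in passing from large times to all times. Our parameter is the relative distance $d>0$ of $(A,y_0)$ from the uncontrollable pairs. In the generic case $K_\infty=O(d^{-3/2})$, uniformly in the dimension, and this order is attained. At all times, in dimension at most $n$, we have $K\le C_nd^{-2}$, and no exponent below $2$ works for every $n$. The best constant is $C_n=n^{\alpha+o(1)}$, where $\alpha$ is Littlewood's constant for the spherical derivative of polynomials. The lower bound comes from generic real equations with $K_\infty=\sqrt2$, whose spectral gap is allowed to be arbitrarily small.

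## 1. Introduction

Consider the real $n$-dimensional Ordinary Differential Equation (ODE)
$$y'(t)=Ay(t),\qquad y(0)=y_0, \tag{1}$$
with $A\neq0$ and $y_0\neq 0$. Let $\|\cdot\|$ be the Euclidean norm and let $\widehat y_0:=y_0/\|y_0\|$. The largest factor by which a relative error in $y_0$ is magnified at time $t$ is the *pointwise condition number*
$$K(t,y_0)=\frac{\|\mathrm e^{tA}\|}{\|\mathrm e^{tA}\widehat y_0\|}.$$

We call (1) *generic* if three conditions hold: the eigenvalues of $A$ are simple, only conjugate eigenvalues share a real part, and $wy_0\ne0$ for a left eigenvector $w$ of a rightmost eigenvalue. In this case Maset [12, 13] shows that
$$K(t,y_0)\sim K_\infty(t,y_0):=\frac{\|Q_1(t)\|}{\|Q_1(t)\widehat y_0\|},\qquad t\to+\infty .$$
Here $Q_1(t)=vw$ for a real rightmost eigenvalue, and $Q_1(t)=2\operatorname{Re}(\mathrm e^{\mathrm i\omega t}vw)$ for a rightmost pair with imaginary parts $\pm\omega$. The vector $v$ is the corresponding right eigenvector. The paper [13] finds the extreme values of $K_\infty$ and isolates a *supercritical* case, in which every initial value is ill-conditioned at some times. It also estimates $K/K_\infty$ once the other eigenvalues have become negligible. The non-asymptotic phase is discussed in the sequel [14].

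We ask how good an estimate can be if it has to hold at every time. All eigenvalues then matter, and so the hypothesis $wy_0\neq0$ needs a quantitative replacement that covers all of them. The standard one in control theory is the relative *distance to uncontrollability*
$$d=d(A,y_0):=\min_{\lambda\in\mathbb C}\ \sigma_{\min}\Big[\lambda I-\frac{A}{\|A\|},\ \ \widehat y_0\Big].$$
By Eising's formula [7], this is the norm of the smallest complex perturbation of the normalized data for which some left eigenvector annihilates the initial value. Comparing a condition number with the distance to degenerate problems is a classical theme; see [6].

Let $C_n$ be the supremum of $d^2K(t,y_0)$ over all times and all real ODEs of dimension at most $n$. Our main result is
$$C_n=n^{\alpha+o(1)},$$
where
$$\alpha:=\limsup_{n\to\infty}\frac{\log\phi(n)}{\log n},\qquad \phi(n):=\sup_{\deg p\le n}\int_{|\zeta|<1}\frac{|p'|}{1+|p|^2}.$$
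The supremum is over complex polynomials and the integral is with respect to area. The exponent $2$ of $d$ cannot be lowered for all $n$. In contrast, the asymptotic condition number of a generic ODE is at most an absolute constant times $d^{-3/2}$. Thus neither the exponent of the asymptotic bound nor its independence of the dimension extends to all times.

The constant $\alpha$ was introduced by Littlewood [11]. Lewis and Wu [10] proved $\alpha<1/2$, and Eremenko [8] proved $\alpha>0$. Beliaev and Smirnov [1] identified $\alpha$ with the Carleson–Jones exponent [5] for the coefficients of bounded univalent functions. By [2] and the preprint [3],
$$0.23<\alpha<0.25 .$$
Of these facts, our proofs use only $\alpha>0$.

The closest estimates that we know concern Bézout equations: the corona theorem [4], and the bound with exponent $2$ for two polynomials in [9]. Our use of cutoff functions and Stokes' formula comes from the literature on the corona theorem. We know of no earlier bound for $K(t,y_0)$ by a power of $d$ that is independent of $n$.

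### 1.1. Plan of the paper

Section 2 introduces the tools. Section 3 treats the asymptotic condition number, and Section 4 proves the upper bound at all times. Section 5, the core of the paper, builds an ill-conditioned matrix problem from a rational function. Section 6 turns it into a real ODE and proves the lower bounds. Section 7 collects the conclusions. Two appendices contain facts about scalar functions.

## 2. The numbers $\sigma(A,b)$ and the functions $\phi$ and $\rho$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\lambda-A$ for $\lambda I-A$. Integrals without a differential are area integrals. The unit disc is $\mathbb D$, and $D:=2\mathbb D$.

### 2.1. The numbers $\sigma(A,b)$

For complex $A$ and $b$, let $\sigma(A,b):=\min_\lambda\sigma_{\min}[\lambda-A,\ b]$. For $\delta>0$, the inequality $\sigma(A,b)\ge\delta$ means that
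$$\delta^2\|u\|^2\le\|u(\lambda-A)\|^2+|ub|^2 \tag{2}$$
for all rows $u$ and all $\lambda\in\mathbb C$. Equivalently, for all $\lambda$ and $q$, the equation
$$(\lambda-A)x+\gamma b=q \tag{3}$$
has a solution with $\|x\|^2+|\gamma|^2\le\|q\|^2/\delta^2$.

By (2),
$$d(A,y_0)\ge\frac{\sigma(A,y_0)}{\max\{1,\|A\|,\|y_0\|\}}.$$
Also by (2), $|w\widehat y_0|\ge d$ for every unit left eigenvector $w$, and so $d\le1$. If $d>0$, then $y_0$ is a cyclic vector of $A$. In that case every matrix commuting with $A$ is a polynomial in $A$, and it annihilates $y_0$ only if it is zero.

### 2.2. The function $\phi$

For a meromorphic function $g$, let $g^\#:=|g'|/(1+|g|^2)$. If $g$ is rational of degree at most $m$, a change of variables gives $\int_{\mathbb C}(g^\#)^2\le\pi m$. Hence
$$\int_Eg^\#\le\sqrt{\pi m\operatorname{area}(E)}. \tag{4}$$
We also use the pointwise comparison
$$|g_1-g_2|\le1\ \text{ and }\ |g_1'-g_2'|\le1\quad\Longrightarrow\quad g_1^\#\le3g_2^\#+1, \tag{5}$$
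which follows from $1+|g_2|^2\le3(1+|g_1|^2)$.

The next lemma is proved in Appendix A.

**Lemma 1.** *We have $\phi(n)\le32\pi n^\alpha$ for $n\ge2$, and $\phi(n)=n^{\alpha+o(1)}$.*

By (4), $\alpha\le1/2$.

### 2.3. The functions $\rho$, $\rho_u$ and $\rho_z$

Both upper bounds use the following setting, in which $A$ and $y_0$ may be complex. Suppose $\|A\|=\|y_0\|=1$ and $d>0$. Let $f$ be an entire function such that $z:=f(A)y_0$ is a unit vector. Choose a unit row $v$ and a unit column $u$ with $vf(A)u=\|f(A)\|$. Define the rational functions
$$\rho_x(\lambda):=v(\lambda-A)^{-1}x,\qquad \rho:=\rho_{y_0}.$$

Applying (2) to the row $v(\lambda-A)^{-1}$ gives
$$|\rho_u|,\ |\rho_z|\le d^{-1}\sqrt{1+|\rho|^2}. \tag{6}$$
So $\rho_u$ is analytic wherever $\rho$ is finite. Moreover, $\rho_u/\rho$ is analytic and bounded by $\sqrt2/d$ on $\{|\rho|>1\}$, including at the poles of $\rho$.

The function
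$$h(\lambda):=f(\lambda)\rho(\lambda)-\rho_z(\lambda)=v\big(f(\lambda)-f(A)\big)(\lambda-A)^{-1}y_0$$
is entire. On $\partial D$ we have $|\rho|,|\rho_u|,|\rho_z|\le1$, and Cauchy's formula gives
$$2\pi\mathrm i\,\|f(A)\|=\int_{\partial D}f\rho_u\,\mathrm d\lambda. \tag{7}$$

Fix a smooth function $\eta$ from the Riemann sphere to $[0,1]$, equal to $0$ on $|w|\le1$ and to $1$ on $|w|\ge2$. For meromorphic $g$, the derivative $\bar\partial[\eta(g)]$ vanishes unless $1\le|g|\le2$, and its modulus is at most $Cg^\#$.

## 3. Asymptotic condition numbers

The matrix $Q_1(t)$ has rank one or two. We therefore begin with a bound in terms of the rank.

**Proposition 2.** *Let $A$ and $y_0$ be real or complex, with $d>0$. If $f$ is a polynomial and $f(A)$ has rank $m\ge1$, then*
$$\|f(A)\|\le C\sqrt m\;d^{-2+1/m}\,\|f(A)\widehat y_0\|.$$

*Proof.* After scaling, we are in the setting of Subsection 2.3. Put $g:=d\rho_z/2$ and
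$$\Phi:=f\rho_u-\eta(g)\frac{\rho_u\rho_z}{\rho}.$$
On $\{|\rho|<\sqrt3\}$ we have $|g|<1$ by (6), so $\Phi=f\rho_u$. On $\{|\rho|>1\}$ we have
$$\Phi=\frac{\rho_u}{\rho}\big(h+(1-\eta(g))\rho_z\big).$$
Thus $\Phi$ is smooth on $\mathbb C$, and it equals $f\rho_u$ on $\partial D$.

The derivative $\bar\partial\Phi$ vanishes unless $1\le|g|\le2$. There $|\rho_z|\le4/d$ and $|\rho_u/\rho|\le\sqrt2/d$. By (7) and Stokes' formula,
$$\|f(A)\|\le Cd^{-2}\int_{D\cap\{|g|\ge1\}}g^\#.$$

The vector $z$ lies in the range of $f(A)$, which is an invariant subspace of dimension $m$. Let $\chi$ be the characteristic polynomial of $A$ on this subspace. Then $g$ has degree at most $m$, and $|\rho_z|\le3^{m-1}/|\chi|$ on $D$. So the domain of integration lies in $\{|\chi|\le3^md\}$.

By Pólya's theorem [15], the set $\{|\chi|\le r^m\}$ has area at most $\pi r^2$ for every monic $\chi$ of degree $m$. Now (4) bounds the integral by $3\pi\sqrt m\,d^{1/m}$. ∎

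**Theorem 3.** *Suppose that the real ODE (1) is generic and $d>0$. For all $t$:*

- *$K_\infty(t,y_0)\le d^{-1}$ if the rightmost eigenvalue is real;*
- *$K_\infty(t,y_0)\le Cd^{-3/2}$ if the rightmost eigenvalues are a complex pair.*

*In dimension $4$ there are generic real ODEs with $d\to0$ and $\max_tK_\infty(t,y_0)\ge cd^{-3/2}$.*

*Proof.* In the first case $K_\infty=1/|w\widehat y_0|$, with $w$ a unit left eigenvector. In the second case $Q_1(t)$ commutes with $A$ and has rank two, so Proposition 2 applies.

For the example, let $0<s\le1/2$ and
$$A=\begin{bmatrix}0&-s^2&0&0\\ s^2&0&0&0\\ 1&0&-s^2&0\\ 0&0&0&-1\end{bmatrix},\qquad y_0=\begin{bmatrix}0\\ s\\ 0\\ 1\end{bmatrix}.$$
The eigenvalues are $\pm\mathrm is^2$, $-s^2$ and $-1$. We have
$$Q_1(t)u=\Big(x_1,\ x_2,\ \frac{x_1+x_2}{2s^2},\ 0\Big)^T,$$
where $(x_1,x_2)$ is $(u_1,u_2)$ rotated by the angle $s^2t$. Thus $\|Q_1(t)\|\ge1/(\sqrt2s^2)$. At $s^2t=\pi/4$ we have $\|Q_1(t)y_0\|=s$, and so $K_\infty\ge1/(\sqrt2s^3)$.

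It remains to prove $d\ge cs^2$. For a row $u$, let $r$ be the largest modulus among the entries of $u[\lambda-A,\ y_0]$. These entries are
$$\lambda u_1-s^2u_2-u_3,\quad s^2u_1+\lambda u_2,\quad(\lambda+s^2)u_3,\quad(\lambda+1)u_4,\quad su_2+u_4 .$$

- If $|\lambda|\le s$, we obtain in turn $|u_4|\le2r$, $|u_2|\le3r/s$, $|u_1|\le4r/s^2$ and $|u_3|\le6r/s$.
- If $|\lambda|>s$, then $|u_3|\le2r/s$. The leading $2\times2$ block of $A$ has resolvent norm at most $2/s$, so $\|(u_1,u_2)\|\le6r/s^2$. Finally $|u_4|\le r+6r/s$.

In both cases $\|u\|\le Cr/s^2$, and (2) gives the claim. ∎

**Remark 4.** In the notation of [13], this example has $W_1=0$ and $V_1\to1$, so it is supercritical. It is modelled on the third numerical example of that paper.

## 4. The upper bound at all times

With $m=n$, Proposition 2 gives $K(t,y_0)\le C\sqrt n\,d^{-2}$. We can do better because the level sets of $|\mathrm e^{t\lambda}|$ are straight lines. On each side of a suitable line, the rational function $g$ will be replaced by a function without poles.

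### 4.1. Functions analytic in a half-plane

**Lemma 5.** *Let $n\ge2$ and let $\rho$ be as in Subsection 2.3. Suppose that $g$ is analytic in an open half-plane $\Pi$, with $|g|\le1+|\rho|$ there. Let $E$ be the set of points of $D\cap\Pi$ at distance at least $1/n$ from $\partial\Pi$. Then*
$$\int_Eg^\#\le Cn^\alpha(\log n)^{3/2}.$$

*Proof.* Let $E_1$ be the part of $E$ at distance at least $1$ from $\partial\Pi$. For $r=1/2,1/4,\dots$ with $r>1/(2n)$, let $E_r$ be the part at distance in $[r,2r)$. These $O(\log n)$ sets cover $E$. Each $E_r$ is covered by at most $C/r$ discs of radius $r/4$ centered in $E_r$. Let $\lambda_0$ be one of the centers.

Let $\chi$ be the characteristic polynomial of $A$. For $|\lambda|\le3$ we have $(1+|\rho|)|\chi|\le4^n+4^{n-1}\le8^n$. The mean of $\log|\chi|$ over any circle of radius $r/4$ is at least $n\log(r/4)$. Since $\log|g|$ is subharmonic,
$$|g(\lambda)|\le(32/r)^n\le(64n)^n\qquad\text{for }|\lambda-\lambda_0|\le r/2 .$$

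So $G(\zeta):=g(\lambda_0+r\zeta/4)$ is bounded by $(64n)^n$ on $|\zeta|\le2$. By Cauchy's estimates, a Taylor polynomial $p$ of degree at most $Cn\log n$ satisfies $|G-p|\le1$ and $|G'-p'|\le1$ on $\mathbb D$. By (5) and Lemma 1,
$$\int_{|\lambda-\lambda_0|<r/4}g^\#=\frac r4\int_{\mathbb D}G^\#\le Cr(n\log n)^\alpha .$$
Sum over the discs and over $r$, and use $\alpha\le1/2$. ∎

### 4.2. The condition number $K(t,y_0)$

**Theorem 6.** *For every real or complex ODE (1) of dimension $n\ge2$ with $d>0$, and every $t\in\mathbb R$,*
$$K(t,y_0)\le Cn^\alpha(\log n)^{3/2}\,d^{-2}.$$

*Proof.* After scaling and, if necessary, replacing $A$ by $-A$, we have $\|A\|=\|y_0\|=1$ and $t>0$; the case $t=0$ is trivial. We use Subsection 2.3 with $f(\lambda)=\mathrm e^{t\lambda}/\|\mathrm e^{tA}y_0\|$, so that $K(t,y_0)=\|f(A)\|$.

Let $x_0$ be the real number with $f(x_0)=1/d$. If $\mu$ is an eigenvalue with unit left eigenvector $w$, then
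$$d\,|f(\mu)|\le|f(\mu)\,wy_0|=|wz|\le1 .$$
Hence $\rho$ has no poles in $\operatorname{Re}\lambda>x_0$, and $x_0\ge-1$.

Put $x_1:=x_0-1/n$. If $x_1\ge2$, then (7) gives $\|f(A)\|\le2/d$. Otherwise the line $\operatorname{Re}\lambda=x_1$ cuts $D$ into a left part $D_-$ and a right part $D_+$. Let $S$ be their common chord, oriented upwards, and let $\Gamma_\pm$ be the two arcs of $\partial D$.

*The right part.* Define
$$\Phi_+:=f\rho_u-\eta(\rho)\frac{\rho_u\rho_z}\rho=(1-\eta(\rho))f\rho_u+\eta(\rho)\,h\,\frac{\rho_u}\rho .$$
The second expression shows that $\Phi_+$ is smooth. The first shows that $\Phi_+=f\rho_u$ on $\partial D$ and, by (6), that $|\bar\partial\Phi_+|\le Cd^{-2}\rho^\#$.

*The left part.* Put $H:=dh/5$. For $\operatorname{Re}\lambda\le x_0$ we have $|f|\le1/d$, so (6) gives
$$|H|\le(1+2|\rho|)/5. \tag{8}$$
In this half-plane, $|H|\ge1$ therefore implies $|\rho|\ge2$. Hence
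$$\Phi_-:=\eta(H)\,h\,\frac{\rho_u}\rho$$
is smooth for $\operatorname{Re}\lambda<x_0$ and vanishes on $\Gamma_-$. It satisfies $|\bar\partial\Phi_-|\le Cd^{-2}H^\#$.

*The chord.* On $S$ we have $\eta(\rho)\eta(H)=\eta(H)$, so
$$\Phi_+-\Phi_-=(1-\eta(\rho))f\rho_u+\eta(\rho)(1-\eta(H))\,h\,\frac{\rho_u}\rho .$$
The first term vanishes unless $|\rho|\le2$. The second vanishes unless $|\rho|>1$ and $|h|\le10/d$. So both are at most $Cd^{-2}$ in modulus.

By (7) and Stokes' formula on $D_+$ and $D_-$,
$$2\pi\mathrm i\,\|f(A)\|=\int_{\Gamma_-}f\rho_u\,\mathrm d\lambda+\int_S(\Phi_+-\Phi_-)\,\mathrm d\lambda+2\mathrm i\int_{D_+}\bar\partial\Phi_++2\mathrm i\int_{D_-}\bar\partial\Phi_- .$$
Since $|f\rho_u|\le1/d$ on $\Gamma_-$, we obtain
$$K(t,y_0)\le Cd^{-2}\Big(1+\int_{D_+}\rho^\#+\int_{D_-}H^\#\Big).$$

By (4), the strip $|\operatorname{Re}\lambda-x_0|\le1/n$ contributes at most $C$ to the first integral. On the rest of $D_+$, apply Lemma 5 to $\rho$ in $\operatorname{Re}\lambda>x_0$. On $D_-$, apply it to $H$ in $\operatorname{Re}\lambda<x_0$, as (8) permits. ∎

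## 5. The matrix associated with a rational function

The upper bounds came from integrals of a spherical derivative. We now show that such an integral can be realized, up to logarithms, by a matrix problem.

**Definition 7.** A rational function $\rho=\nu/\chi$ is *admissible of order $N\ge12$* if:

- $\chi$ and $40\nu$ are monic polynomials of degrees $N$ and $N-1$;
- all zeros of $\nu\chi$ lie in $|\lambda|\le1/4$;
- $|\rho|\le1$ for $|\lambda|\ge1/3$.

We put $J(\rho):=\int_{|\lambda|\le1/2}\rho^\#$.

**Proposition 8.** *There is an absolute constant $C_0$ with the following property. Let $\rho=\nu/\chi$ be admissible of order $N$, with $J(\rho)\ge C_0\log N$. Then there exist a matrix $B\in\mathbb C^{N\times N}$ with characteristic polynomial $\chi$ and $\|B\|\le1$, a unit vector $b$, and a polynomial $f$ with $f(0)=0$, such that*
$$\sigma(B,b)\ge cN^{-6},\qquad\|f(B)b\|=1,\qquad\|f(B)\|\ge c\,N^{12}\frac{J(\rho)}{(\log N)^2}.$$

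The proof takes the rest of this section. Let $B$ be the companion matrix of $\chi$ and let $R(\lambda):=(\lambda-B)^{-1}$. Let $b$ be a cyclic vector, and let $v$ be the row with $vR(\lambda)b=\rho(\lambda)$. Note that $vb=1/40$.

We keep $B$, $b$ and $v$ fixed and construct an inner product on $\mathbb C^N$. Throughout, a *solution for $q$ at $\lambda$* is a pair $(x,\gamma)$ with $(\lambda-B)x+\gamma b=q$.

### 5.1. The vectors $U(\zeta)$ and the norm $\|\cdot\|_*$

Counting zeros with multiplicity, define the weight
$$W(\zeta):=\prod_{\chi(\mu)=0}\big(|\zeta-\mu|+N^{-2}\big)+\frac1{40}\prod_{\nu(\mu)=0}\big(|\zeta-\mu|+N^{-2}\big).$$
Let $\Delta$ be the union of the open discs of radius $1/N$ about the zeros of $\nu\chi$. Comparing the products factor by factor gives
$$W\ge|\chi|+|\nu|,\qquad W\le\mathrm e\,(|\chi|+|\nu|)\ \text{ outside }\Delta, \tag{9}$$
$$W(\zeta')\le\mathrm e\,W(\zeta)\quad\text{if }|\zeta-\zeta'|\le N^{-3}. \tag{10}$$

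The vector $P(\zeta):=\chi(\zeta)R(\zeta)b$ is a polynomial in $\zeta$ of degree $N-1$. The vectors $U(\zeta):=P(\zeta)/W(\zeta)$, $\zeta\in\mathbb C$, span $\mathbb C^N$ and tend to $0$ at infinity. Their absolutely convex hull is therefore the unit ball of a norm $\|\cdot\|_*$. Since $vU=\nu/W$, we have $|vx|\le\|x\|_*$.

**Lemma 9.** *For $j\ge0$ we have $\|B^jb\|_*\le C3^{-j}$ and $\|B^j\|_*\le C2^{-j}$. For all $\lambda,\zeta\in\mathbb C$, there is a solution for $U(\zeta)$ at $\lambda$ with*
$$\|x\|_*,\ |\gamma|\le\frac4{\max\{N^{-3},|\lambda-\zeta|\}}. \tag{11}$$
*Consequently, every $q$ has a solution at every $\lambda$ with*
$$\|x\|_*,\ |\gamma|\le4N^3\|q\|_*. \tag{12}$$

*Proof.* The circle $|\zeta|=1/3$ avoids $\Delta$. By (9), $\|R(\zeta)b\|_*\le2\mathrm e$ on it. Cauchy's formula now gives the bound for $B^jb$.

Put $\beta:=\chi(\zeta)/W(\zeta)$. Then $|\beta|\le1$ and $(\zeta-B)U(\zeta)=\beta b$. For $|\zeta|\le1/2$, use
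$$B^jU(\zeta)=\zeta^jU(\zeta)-\beta\sum_{i<j}\zeta^{j-1-i}B^ib .$$
For $|\zeta|>1/2$, use $B^jU(\zeta)=\beta\sum_{i\ge0}\zeta^{-i-1}B^{i+j}b$. In both cases $\|B^jU(\zeta)\|_*\le C2^{-j}$.

If $|\lambda-\zeta|\ge N^{-3}$, the pair $(x,\gamma)=(U(\zeta),-\beta)/(\lambda-\zeta)$ is a solution satisfying (11). Otherwise take
$$x=\frac{P(\zeta)-P(\lambda)}{(\lambda-\zeta)W(\zeta)},\qquad\gamma=\frac{\chi(\lambda)-\chi(\zeta)}{(\lambda-\zeta)W(\zeta)}.$$
These are polynomials in $\lambda$. By (10), they are bounded by $(1+\mathrm e)N^3$ on the circle $|\lambda-\zeta|=N^{-3}$, and hence inside it. Absolutely convex combinations give (12). ∎

### 5.2. The bilinear form $T$

For $x\in\mathbb C^N$, let $f_x$ be the polynomial of degree less than $N$ with $f_x(B)b=x$. Define the symmetric bilinear form
$$T(x,x'):=vf_x(B)f_{x'}(B)b=vf_x(B)x'.$$
The resolvent identity gives
$$T\big(U(\zeta),U(\zeta')\big)=\frac{\nu(\zeta)\chi(\zeta')-\nu(\zeta')\chi(\zeta)}{(\zeta'-\zeta)W(\zeta)W(\zeta')}.$$
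For $\zeta'=\zeta$ the value is $-\chi^2\rho'/W^2$. By (9),
$$|T(U(\zeta),U(\zeta'))|\le\frac1{|\zeta-\zeta'|},\qquad|T(U(\zeta),U(\zeta))|\ge\frac{\rho^\#(\zeta)}{2\mathrm e^2}\ \ \text{for }\zeta\notin\Delta. \tag{13}$$
The area of $\Delta$ is at most $2\pi/N$, so (4) gives $\int_\Delta\rho^\#\le\sqrt2\,\pi$.

### 5.3. The vector $a$

We next find a vector $a$ for which $T(a,a)$ is large, although its solutions have bounded $\gamma$ and $vx$. Put $L:=\lceil7\log N/\log(4/3)\rceil$.

**Lemma 10.** *If $C_0$ is large enough, there is a vector $a$ such that:*

1. *$|T(a,a)|\ge cJ(\rho)/(\log N)^2$ and $\|a\|_*\le N$;*
2. *$f_a(0)=0$, and $vB^ja=0$ for $0\le j<L$;*
3. *at every $|\lambda|\le1$ there is a solution for $a$ with $\|x\|_*\le N+4$ and $|vx|,|\gamma|\le5$.*

*Proof.* Let $Z$ be the set of points of the lattice $\tau(\mathbb Z+\mathrm i\mathbb Z)$ in $|\zeta|\le1/2$, where $0<\tau\le N^{-3}$. For $\zeta\in Z$, choose $|\theta_\zeta|=1$ with $\theta_\zeta^2T(U(\zeta),U(\zeta))\ge0$. For $\xi\in\mathbb R^Z$, put
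$$a(\xi):=\tau\sum_{\zeta\in Z}\xi_\zeta\theta_\zeta U(\zeta).$$
Write $\operatorname{Re}T(a(\xi),a(\xi))=\xi^TS\xi$, with $S$ real symmetric.

The trace of $S$ is a Riemann sum for the integral of $|T(U(\zeta),U(\zeta))|$. For small $\tau$, (13) therefore gives $\operatorname{tr}S\ge cJ(\rho)$. The off-diagonal absolute row sums of $S$ are at most $\tau^2\sum_{\zeta'\ne\zeta}|\zeta-\zeta'|^{-1}\le C$. Its diagonal entries are at most $1$ for small $\tau$. Hence $\|S\|\le C$. Fix such a $\tau$.

Condition 2 defines a subspace of $\mathbb R^Z$ of codimension at most $2L+2$. Let $\xi$ be a standard Gaussian vector in this subspace. If $C_0$ is large, then
$$\mathbb E\,\xi^TS\xi\ge\operatorname{tr}S-(2L+2)\|S\|\ge cJ(\rho). \tag{14}$$

By Auerbach's lemma, $(\mathbb C^N,\|\cdot\|_*)$ has a basis $z_1,\dots,z_N$ of unit vectors whose coordinate functionals $\ell_1,\dots,\ell_N$ have norm $1$.

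Combine the solutions in (11) with the coefficients $\tau\xi_\zeta\theta_\zeta$. This gives a solution $(x_\lambda,\gamma_\lambda)$ for $a(\xi)$. For $|\lambda|\le1$, each of
$$\gamma_\lambda,\quad vx_\lambda,\quad\ell_ix_\lambda,\quad\ell_ia(\xi) \tag{15}$$
is a centered complex-valued Gaussian variable. The covariance of $\xi$ is an orthogonal projection, so each of their second moments is at most
$$C\tau^2\sum_{\zeta\in Z}\max\{N^{-3},|\lambda-\zeta|\}^{-2}\le C\log N .$$

Let $\lambda$ run through an $N^{-4}$-net of the closed unit disc with at most $CN^8$ points. Let $M$ be the maximum of $1$ and the moduli of the resulting variables (15). There are at most $CN^9$ of them. The Gaussian tail bound and a union bound give $\mathbb EM^2\le C(\log N)^2$.

By (14), some realization has $\xi^TS\xi\ge cJ(\rho)M^2/(\log N)^2$. For this realization put $a:=a(\xi)/M$. Conditions 1 and 2 hold. At each point $\lambda_0$ of the net, $a$ has a solution with $\|x\|_*\le N$ and $|vx|,|\gamma|\le1$.

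If $|\lambda-\lambda_0|\le N^{-4}$, the same pair has the residual $(\lambda-\lambda_0)x$ at $\lambda$, of norm at most $N^{-3}$. Correcting this residual by (12) gives condition 3. ∎

### 5.4. The inner product

We use two Gramian norms, of the kind familiar in control theory. Put $\epsilon:=N^{-6}$ and
$$G:=[\,N^{-4}z_1,\ \dots,\ N^{-4}z_N,\ a,\ b\,].$$
Since $N(3/4)^L\le\epsilon$, Lemmas 9 and 10 give
$$|vB^ja|\le C\epsilon\,(2/3)^j,\qquad j\ge0. \tag{16}$$

Let $\xi\in\mathbb C^{N+2}$ have Euclidean length $|\xi|\le1$. The first $N$ columns of $G$ contribute to $G\xi$ a vector of $*$-norm at most $N^{-3}$. Also, $(0,1)$ is a solution for $b$. By (12), (16) and Lemmas 9 and 10:

- **(a)** $\|G\xi\|_*\le CN$ and $|vB^jG\xi|\le C(2/3)^j$;
- **(b)** at every $|\lambda|\le1$, $G\xi$ has a solution with $\|x\|_*\le CN$ and $|vx|,|\gamma|\le C$.

Define
$$\|q\|_G^2:=\min\Big\{\sum_{j\ge0}|\xi_j|^2:\ q=\sum_{j\ge0}B^jG\xi_j\Big\}.$$
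This is a quotient of a Hilbert norm, so it comes from an inner product. Shifting the sequence $(\xi_j)$ shows that $\|Bq\|_G\le\|q\|_G$. Also $\|a\|_G,\|b\|_G\le1$. From (a), Lemma 9 and the choice of the basis $z_i$,
$$\|q\|_*\le CN\|q\|_G,\qquad\|q\|_G\le N^5\|q\|_*,\qquad|vB^jq|\le C(2/3)^j\|q\|_G. \tag{17}$$

The final norm is
$$\|q\|^2:=\epsilon^2\|q\|_G^2+\sum_{j\ge0}|vB^jq|^2.$$
It also comes from an inner product. By (16), (17) and $vb=1/40$,
$$\|B\|\le1,\qquad\|a\|\le C\epsilon,\qquad1/40\le\|b\|\le C. \tag{18}$$

**Lemma 11.** *If $\|q\|_G\le1$, then $q$ has a solution with $\|x\|+|\gamma|\le C$ at every $\lambda\in\mathbb C$.*

*Proof.* For $|\lambda|\ge3/4$, take $\gamma=0$ and $x=\sum_{i\ge0}\lambda^{-i-1}B^iq$. Lemma 9 and (17) give $\|x\|_G\le CN^6$ and $|vB^jx|\le C(2/3)^j$. So $\|x\|\le C$.

For $|\lambda|<3/4$, write $q=\sum_jB^jG\xi_j$ with $\sum_j|\xi_j|^2\le1$. Put
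$$\xi(\lambda):=\sum_{j\ge0}\lambda^j\xi_j,\qquad x':=\sum_{i\ge0}B^iG\sum_{l\ge0}\lambda^l\xi_{i+1+l}.$$
Then $|\xi(\lambda)|\le2$, $\|x'\|_G\le4$, and
$$q=G\xi(\lambda)-(\lambda-B)x'.$$
Take the solution for $G\xi(\lambda)$ given by (b), and subtract $x'$ from its first component. By (17), this is a solution for $q$ with $\|x\|_G\le CN^6$ and $|vx|,|\gamma|\le C$.

The numbers $s_j:=vB^jx$ satisfy
$$s_{j+1}=\lambda s_j+\gamma\,vB^jb-vB^jq,\qquad|s_0|\le C .$$
By (17), the last two terms form a sequence of $\ell^2$-norm at most $C$. Since $|\lambda|<3/4$, it follows that $\sum_j|s_j|^2\le C$. So $\|x\|\le C$. ∎

*Proof of Proposition 8.* Pass to a basis that is orthonormal for $\|\cdot\|$, and let $\widehat b:=b/\|b\|$. Since $\|q\|_G\le\|q\|/\epsilon$, Lemma 11, (3) and (18) give $\sigma(B,\widehat b)\ge c\epsilon$.

Moreover, $\|f_a(B)\widehat b\|\le40\|a\|$ and $\|f_a(B)a\|\ge|vf_a(B)a|=|T(a,a)|$. Therefore
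$$\frac{\|f_a(B)\|}{\|f_a(B)\widehat b\|}\ge\frac{|T(a,a)|}{40\|a\|^2}\ge\frac{cJ(\rho)}{\epsilon^2(\log N)^2}.$$
Take the unit vector $\widehat b$ and a suitable multiple of $f_a$. ∎

## 6. The lower bounds

### 6.1. From nilpotent matrices to generic real ODEs

Proposition 8 produces a polynomial, whereas we need an exponential. When $B$ is nilpotent, a small perturbation of $B$ converts one into the other.

**Proposition 12.** *Let $B\in\mathbb C^{N\times N}$ be nilpotent with $\|B\|\le1$. Let $b$ be a unit vector with $\sigma:=\sigma(B,b)>0$. Let $f$ be a polynomial with $f(0)=0$ and $\|f(B)b\|=1$. Then there exist a generic real ODE of dimension $2N+1$, with rightmost eigenvalue $0$, and a time $t>0$ such that*
$$K_\infty(\cdot,y_0)\equiv\sqrt2,\qquad d\ge c\sigma,\qquad K(t,y_0)\ge\tfrac12\|f(B)\|.$$

*Proof.* By Schur's theorem, assume that $B$ is strictly upper triangular. Choose small real numbers $\omega_1,\dots,\omega_N$ such that the values $|f(\mathrm i\omega_j)|$ are distinct and lie in $(0,1)$. With the principal logarithm, put
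$$B':=B+\operatorname{diag}(\mathrm i\omega_j),\qquad B_t:=B'+\frac1t\operatorname{diag}\Big(\operatorname{Log}\big(f(\mathrm i\omega_j)\mathrm e^{-\mathrm i\omega_jt}\big)\Big).$$
The eigenvalues $\mu_j$ of $B_t$ have distinct negative real parts, and $\mathrm e^{t\mu_j}=f(\mathrm i\omega_j)$.

As $t\to+\infty$, we have $B_t\to B'$. The eigenvalues of $B'$ are simple, so the spectral projections converge too. Hence $\mathrm e^{tB_t}\to f(B')$.

Choosing first the $\omega_j$ and then $t$, we can make $B_t$ and $\mathrm e^{tB_t}$ as close as we wish to $B$ and $f(B)$. In particular, we can arrange
$$\|B_t\|\le2,\qquad\sigma(B_t,b)\ge\frac\sigma2,\qquad\frac{\sqrt2\,\|\mathrm e^{tB_t}\|}{\sqrt{1+\|\mathrm e^{tB_t}b\|^2}}\ge\frac{\|f(B)\|}2 .$$

On the real space $\mathbb R\oplus\mathbb C^N\cong\mathbb R^{2N+1}$, define
$$A:=0\oplus(B_t+5\mathrm iI),\qquad y_0:=(1,b).$$
The eigenvalues are $0$, the numbers $\mu_j+5\mathrm i$, and their conjugates. So the ODE is generic and $K_\infty=\sqrt2$. The last inequality above gives the bound for $K(t,y_0)$.

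Over $\mathbb C$, the pair $(A,y_0)$ is unitarily equivalent to
$$\operatorname{diag}\big(0,\ B_t+5\mathrm iI,\ \overline{B_t}-5\mathrm iI\big),\qquad\big(1,\ b/\sqrt2,\ \overline b/\sqrt2\big).$$
The discs $|\lambda|<1$ and $|\lambda\mp5\mathrm i|<3$ are disjoint. So at every $\lambda$, at least two of the three blocks have resolvent norm at most $1$.

Given a unit vector $q$, solve (3) in the remaining block, with a solution of size at most $C/\sigma$. This fixes $\gamma$. Then solve the other two blocks by inversion. We obtain $\sigma(A,y_0)\ge c\sigma$. Since $\|A\|\le7$, it follows that $d\ge c\sigma$. ∎

### 6.2. The exponent of $d$

**Theorem 13.** *Let $m\ge1$ and $0\le\theta<2m/(m+1)$. Then $d^{\,\theta}\sup_{t>0}K(t,y_0)$ is unbounded over the generic real ODEs of dimension $4m+3$ with $d>0$ and $K_\infty\equiv\sqrt2$.*

*Proof.* Let $N=2m+1$ and $0<s<1$. On the standard basis $e_0,\dots,e_{2m}$, put $Be_j=\beta_je_{j+1}$, where
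$$\beta_j=s^2\ \ (j<m),\qquad\beta_j=1\ \ (m\le j<2m),\qquad\beta_{2m}=0 .$$
Let $b=e_0$ and $f(\lambda)=s^{-2m}\lambda^m$. Then $\|f(B)b\|=1$ and $\|f(B)\|=s^{-2m}$.

For a row $u$, let $r$ be the maximum of $|u_0|$ and the numbers $|\lambda u_j-\beta_ju_{j+1}|$.

- If $|\lambda|\le s$, use $|u_{j+1}|\le(r+s|u_j|)/\beta_j$ upwards from $j=0$.
- If $|\lambda|>s$, use $|u_j|\le(r+\beta_j|u_{j+1}|)/s$ downwards from $j=2m$.

Both recursions give $|u_j|\le Nrs^{-m-1}$ for all $j$. Hence $\sigma(B,b)\ge N^{-3/2}s^{m+1}$. Apply Proposition 12 and let $s\to0$. ∎

### 6.3. The dependence on the dimension

We need admissible functions with large $J(\rho)$. The next lemma, proved in Appendix B, supplies them.

**Lemma 14.** *For every sufficiently large $k$ there exist:*

1. *an admissible function of order $N\le Ck\log k$, with $\chi(\lambda)=\lambda^N$ and $J(\rho)\ge c\,\phi(k)$;*
2. *an admissible function of order $N=k^2+1$, with $J(\rho)\ge ck$.*

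**Theorem 15.** *For every $\varepsilon>0$ and all sufficiently large $n$, there exist a generic real ODE of dimension at most $n$ and a time $t>0$ such that*
$$K_\infty(\cdot,y_0)\equiv\sqrt2,\qquad d\ge cn^{-6},\qquad K(t,y_0)\ge n^{\alpha-\varepsilon}d^{-2}.$$
*Consequently, $C_n=n^{\alpha+o(1)}$.*

*Proof.* Take the first function of Lemma 14 with $k=\lfloor cn/\log n\rfloor$, where $c$ is so small that $2N+1\le n$. By Lemma 1, $J(\rho)\ge n^{\alpha-o(1)}$. Since $\alpha>0$ by [8], this exceeds $C_0\log N$ for large $n$.

The matrix given by Proposition 8 is nilpotent. Proposition 12 then gives an ODE with $d\ge cN^{-6}$ and
$$d^2K(t,y_0)\ge\frac{cJ(\rho)}{(\log N)^2}\ge n^{\alpha-o(1)}.$$
The matching upper bound is Theorem 6. ∎

**Remark 16.** Since $d\ge cn^{-6}$ in these examples, no estimate $K\le Cd^{-\theta}$ with an absolute constant can hold for $\theta<2+\alpha/6$.

**Remark 17.** The exponent $\alpha$ does not persist for general matrix functions. Apply Proposition 8 to the second function of Lemma 14. This gives complex pairs $(B,b)$ of dimension $N=k^2+1$ and polynomials $f$ with
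$$\frac{\|f(B)\|}{\|f(B)b\|}\ge\frac{c\sqrt N}{(\log N)^2}\,d(B,b)^{-2}.$$
By Proposition 2, the analogue of $C_n$ for arbitrary polynomials in complex matrices is therefore $n^{1/2+o(1)}$.

## 7. Conclusion

For the Euclidean norm and $d>0$, we have obtained the following results.

- For generic real ODEs, the asymptotic condition number of [13] is at most $Cd^{-3/2}$ in every dimension. A supercritical family attains this order (Theorem 3).
- At all times, the least exponent of $1/d$ that is valid in every dimension is $2$ (Theorems 6 and 13).
- With this exponent, the best constant in dimension at most $n$ is $n^{\alpha+o(1)}$ (Theorem 15). Finding its growth exponent is thus equivalent to finding Littlewood's constant.
- The lower bounds at all times hold for generic real ODEs whose asymptotic condition number is only $\sqrt2$.

The examples of Section 6 have a very small spectral gap, and they are ill-conditioned before the asymptotic form dominates. They are therefore consistent with the finite-time estimates of [13]. We have not determined the best constant when the gap or the time interval is restricted.

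## Appendix A. The function $\phi$

We prove Lemma 1. Composition of polynomials was brought into Littlewood's problem by Eremenko [8].

Let $p$ and $q$ have degrees at most $n$ and $m$. Put
$$X:=\max_{j\ge0}\ 2^{-j}\int_{\mathbb D\cap\{|q|\le2^j\}}|q'| .$$
Splitting $\mathbb D$ according to the size of $|q|$ gives
$$\int_{\mathbb D}q^\#\le\sum_{j\ge0}4^{1-j}2^jX=8X.$$

Let $q_1:=2^{-j}q$ for a maximizing $j$. Average the integral of $(p(q_1+w))^\#$ over $|w|\le2$. This gives
$$\phi(nm)\ge\frac1{4\pi}\int_{\mathbb D\cap\{|q_1|\le1\}}|q_1'|\cdot\int_{\mathbb D}p^\#\ge\frac1{32\pi}\int_{\mathbb D}q^\#\cdot\int_{\mathbb D}p^\# .$$

So $\psi:=\phi/(32\pi)$ is positive, nondecreasing and supermultiplicative. For $k\ge2$ and $k^j\le n<k^{j+1}$, we have $\psi(n)\ge\psi(k)^j$. Hence
$$\liminf_{n\to\infty}\frac{\log\psi(n)}{\log n}\ge\frac{\log\psi(k)}{\log k}.$$
The sequence $\log\psi(n)/\log n$ therefore converges to its supremum, which is $\alpha$. Both assertions follow. ∎

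## Appendix B. The admissible functions

We prove Lemma 14.

### B.1. A single pole

Let $p$ have degree at most $k$, with $\int_{\mathbb D}p^\#\ge\phi(k)/2$. For large $k$ this integral exceeds $3\pi$.

First we bound $p$. The integral of $(p^\#)^2$ over $\{|p|>\sqrt k\}$ is at most $\pi k/(1+k)$. So this set contributes at most $\pi$ to $\int_{\mathbb D}p^\#$. By (4), the discs of radius $1/k$ about the zeros of $p$ also contribute at most $\pi$.

Hence some $\zeta_0\in\mathbb D$ has $|p(\zeta_0)|\le\sqrt k$ and lies at distance at least $1/k$ from all the zeros. Comparing linear factors gives
$$|p(\zeta)|\le Y:=\sqrt k\,(1+23k)^k\qquad\text{for }|\zeta|\le22 .$$

Let $s\ge12$ be the least integer with $2^s\ge2(Y+2)$, so that $s\le Ck\log k$. Define
$$\kappa(w):=\sum_{j=s+1}^{2s+1}\binom{2s+1}jw^j(1-w)^{2s+1-j}.$$
Then $\kappa(w)+\kappa(1-w)=1$. For $|w|\le1/10$,
$$|\kappa(w)|\le4^s|w|^{s+1}|1-w|^s\le2^{-s}|w| .$$

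Put
$$q(w):=w+\kappa(w)\big(p(20(w-1))-w\big).$$
The last factor is not identically zero, because $\int_{\mathbb D}p^\#>3\pi$. So the degree $N$ of $q$ satisfies $s<N\le2s+1+k$. By the choice of $s$,
$$|q(w)-w|\le|w|/2\quad(|w|\le1/10),\qquad|q(1+\zeta/20)-p(\zeta)|\le1\quad(|\zeta|\le2).$$

Define $\rho(\lambda):=q(1/(40\lambda))$. The first inequality and $q'(0)=1$ show that $\rho$ is admissible of order $N$, with $\chi=\lambda^N$.

Let $g(\zeta):=q(1+\zeta/20)$. The second inequality, Cauchy's estimate and (5) give $\int_{\mathbb D}g^\#\ge c\,\phi(k)$. Finally, $g(\zeta)=\rho(\lambda)$ with $\lambda=1/(40+2\zeta)$. This map sends $\mathbb D$ injectively into $|\lambda|<1/2$, and its derivative has modulus at least $c$ there. Hence $J(\rho)\ge c\,\phi(k)$.

### B.2. Poles spread over an annulus

Let $r_j>0$ satisfy $r_j^k=4^{-k}100^{-j}$, and put
$$\rho(\lambda):=\frac1{40\lambda}\prod_{j=1}^k\frac{\lambda^k+r_j^k}{\lambda^k-r_j^k}.$$
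For $k\ge4$, this function is admissible of order $k^2+1$.

Consider a circle on which $r_j^k<|\lambda|^k<2r_j^k$. Around it, the modulus of the $j$-th factor passes $2k$ times between a value at least $3$ and a value at most $1/3$. The product of the other $k-1$ factors has modulus in $[1/2,2]$. Also, $1/(40|\lambda|)$ is a constant in $[1/10,10]$.

So $\arctan|\rho|$ has variation at least $ck$ on the circle, and therefore $\int\rho^\#\,|\mathrm d\lambda|\ge ck$ there. The radii of these circles fill a set of measure $\sum_jr_j(2^{1/k}-1)\ge c$. Hence $J(\rho)\ge ck$. ∎

## References

[1] D. Beliaev and S. Smirnov. On Littlewood's constants. Bull. London Math. Soc. 37 (2005), 719–726.

[2] D. Beliaev and S. Smirnov. Random conformal snowflakes. Ann. of Math. 172 (2010), 597–615. For the bound $0.23$, see arXiv:math/0701463.

[3] I. Binder, O. Ivrii, I. Prause and S. Smirnov. Brennan's conjecture and the universal integral means spectrum. arXiv:2610.23853 (2026).

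[4] L. Carleson. Interpolations by bounded analytic functions and the corona problem. Ann. of Math. 76 (1962), 547–559.

[5] L. Carleson and P. W. Jones. On coefficient problems for univalent functions and conformal dimension. Duke Math. J. 66 (1992), 169–206.

[6] J. W. Demmel. On condition numbers and the distance to the nearest ill-posed problem. Numer. Math. 51 (1987), 251–289.

[7] R. Eising. Between controllable and uncontrollable. Systems Control Lett. 4 (1984), 263–264.

[8] A. Eremenko. Lower estimate in Littlewood's conjecture on the mean spherical derivative of a polynomial and iteration theory. Proc. Amer. Math. Soc. 112 (1991), 713–715.

[9] E. Fricain, A. Hartmann, W. T. Ross and D. Timotin. An analytic approach to estimating the solutions of Bézout's polynomial identity. arXiv (2023).

[10] J. L. Lewis and J.-M. Wu. On conjectures of Arakelyan and Littlewood. J. Analyse Math. 50 (1988), 259–283.

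[11] J. E. Littlewood. On some conjectural inequalities, with applications to the theory of integral functions. J. London Math. Soc. 27 (1952), 387–393.

[12] S. Maset. Asymptotic condition numbers for linear ordinary differential equations. arXiv preprint.

[13] S. Maset. Asymptotic condition numbers for linear ordinary differential equations: the generic real case. arXiv:2601.02079 (2026).

[14] S. Maset. A long-time relative error analysis for linear ordinary differential equations with perturbed initial value. arXiv preprint.

[15] G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. Sitzungsber. Preuss. Akad. Wiss. (1928), 228–232 and 280–282.
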